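# Exact lower bounds for solving fixed-point problems and split common fixed-point problems through a product operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be $\beta$-demicontractive and $V$ be $\alpha$-strongly quasi-nonexpansive on an infinite-dimensional separable Hilbert space, with $0<\beta<\min\{1,\alpha\}$ and a common fixed point in a given ball. We consider deterministic and randomized methods which can evaluate only the product $SV$. For every $N$, we determine the smallest residual that such a method can guarantee at one of $N$ evaluation points. With $\omega=(1+\alpha)(1-\beta)$, it has order $N^{-1/2}$ if $\omega>1$, has order $N^{-1/6}$ if $\omega=1$, and decreases to an explicit positive limit if $\omega<1$. For $\omega=1$ and $I-SV$ demiclosed at zero, we also give a strongly convergent viscosity method. As a consequence, we find the largest step size, in the range corresponding to $\beta<\alpha$, for which methods of this kind have a uniform rate for the split common fixed-point problem.

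**Mathematics Subject Classification.** 47H10, 47J25, 65J15, 68Q25.

**Keywords.** Split common fixed-point problem, Demicontractive operator, Relaxed cutter, Oracle complexity, Viscosity approximation.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator with $L=\|A^*A\|>0$. Given $S:H_1\to H_1$ and $T:H_2\to H_2$, the split common fixed-point problem (SCFP) asks for a point of
$$\Gamma:=\{x\in Fix(S): Ax\in Fix(T)\}.$$
Censor and Segal [7] solved it for directed operators in finite dimensions by iterating the product
$$U:=SV,\qquad V:=I+\gamma A^*(T-I)A. \tag{1.1}$$
Moudafi [12] treated demicontractive operators by replacing the factor $S$ with its relaxation $S_\lambda:=(1-\lambda)I+\lambda S$.

Thong [15] showed that one can instead relax the whole product. If $V$ is $\alpha$-strongly quasi-nonexpansive, $S$ is $\beta$-demicontractive, $\beta<\alpha$ and $\Gamma\ne\emptyset$, then [15, Lemma 2.7] gives $Fix(U)=\Gamma$ and
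$$\|Ux-z\|^2\le\|x-z\|^2+\frac{\alpha\beta}{\alpha-\beta}\|x-Ux\|^2\qquad\forall z\in\Gamma. \tag{1.2}$$
For a contraction $f$ and $I-U$ demiclosed at zero, he deduced [15, Theorem 3.7] the strong convergence of
$$x_{n+1}=\sigma_nf(x_n)+(1-\sigma_n)U_\lambda x_n, \tag{1.3}$$
where $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $0<\lambda<1-\frac{\alpha\beta}{\alpha-\beta}$. (The theorem is printed with $\alpha+\beta$ in the denominator, but its proof needs $\alpha-\beta$; see Example 5.1.) Such a $\lambda$ exists exactly when
$$\omega:=(1+\alpha)(1-\beta)>1.$$

The same condition appears in later work. The factors $V$ and $S$ are relaxed cutters whose relaxation parameters have product $4/\omega$. For $\omega>1$, Cegielski [5] obtained the optimal constant for their product and proved weak convergence, and Cegielski, Reich and Zalas [6] proved norm and linear convergence under regularity assumptions. Conically averaged operators were studied under the same condition in [1,9]. Examples in [5,9] show that the composition rules break down for $\omega<1$. However, $U$ has the correct fixed points whenever $\beta<\alpha$, and those examples do not exclude that some other method built on $U$ finds them efficiently.

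Motivated by this gap, in this paper we consider all methods which use $S$ and $V$ only through values of $U$. They include (1.3) and the inertial, Ishikawa and hybrid projection methods applied to $U$. Suppose that $0<\beta<\min\{1,\alpha\}$, that the space is infinite-dimensional and separable, and that there is a solution of norm at most $R$. We compute, for every $N$, the optimal worst-case residual $E_N$ among $N$ evaluation points. It satisfies
$$E_N\sim\begin{cases}\dfrac{2(\alpha-\beta)R}{(\omega-1)\sqrt N}&\text{if }\omega>1,\\[3mm] 2R\left(\dfrac{(\alpha-\beta)^2}{3N}\right)^{1/6}&\text{if }\omega=1,\\[3mm] \dfrac{2R\sqrt{1-\omega}}{\omega}&\text{if }\omega<1.\end{cases} \tag{1.4}$$
Thus, a uniform rate exists on the boundary $\omega=1$ of the known range, and nowhere beyond it. For comparison, the exact value for nonexpansive operators is $2R/N$, by Park and Ryu [14]. To our knowledge, the exact value for the product and the last two cases of (1.4) are new.

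## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $t_+=\max\{t,0\}$, and $P_C$ for the metric projection onto a closed convex set $C$. Throughout,
$$0<\beta<\min\{1,\alpha\},\qquad\delta:=\alpha-\beta,\qquad\omega=1+\delta-\alpha\beta.$$

**Definition 2.1** Let $T:H\to H$ have a fixed point. Then

- $T$ is $\alpha$-strongly quasi-nonexpansive if $\|Tx-z\|^2\le\|x-z\|^2-\alpha\|x-Tx\|^2$ for all $x\in H$, $z\in Fix(T)$;
- $T$ is $\beta$-demicontractive if $\|Tx-z\|^2\le\|x-z\|^2+\beta\|x-Tx\|^2$ for all $x\in H$, $z\in Fix(T)$;
- $I-T$ is demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

With $k=1+\alpha$ and $k=1-\beta$, respectively, the two inequalities are equivalent to
$$\|k(x-Tx)-(x-z)\|\le\|x-z\|, \tag{2.1}$$
and strict inequalities correspond to strict inequalities.

**Definition 2.2** A pair $(S,V)$ is *admissible* if $S$ is $\beta$-demicontractive, $V$ is $\alpha$-strongly quasi-nonexpansive, and they have a common fixed point $z$, called a *solution*. It is *$(M,c)$-regular* if, in addition, $S$ and $V$ are $M$-Lipschitz and
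$$\min\{\|x-Sx\|,\|x-Vx\|\}\ge c\|x-z\|\qquad\forall x\in H.$$
It is *regular* if this holds for some $M,c>0$. We always write $U=SV$.

For an admissible pair, $Fix(U)=Fix(S)\cap Fix(V)$, and this set is closed and convex [15, Lemmas 2.7 and 2.8].

For a regular pair, $I-S$ and $I-V$ are clearly demiclosed at zero. So is $I-U$. Indeed, let $\{x_n\}$ be bounded with $g_n:=x_n-Ux_n\to0$. Then $a_n:=x_n-Vx_n$ is bounded and
$$\alpha\|a_n\|^2-\beta\|g_n-a_n\|^2\le\|x_n-z\|^2-\|Ux_n-z\|^2\to0.$$
Hence $a_n\to0$, and so $x_n\to z$.

We will use the following two known results.

**Lemma 2.3** [16] *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.4** [2] *If $\dim H=\infty$, the unit sphere is a Lipschitz retract of the closed unit ball. Hence, for every $\eta>0$, there is a Lipschitz map $Q$ from $H$ to the unit sphere with $Qx=x/\|x\|$ whenever $\|x\|\ge\eta$.*

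Our bounds are expressed through one scalar function. For $r\ge0$, let $\tau(r)$ be the positive root of
$$(1+\delta)\tau^2+2\delta r\tau=\alpha\beta, \tag{2.2}$$
and put
$$h(r):=\frac{1+r^2-(r+\tau(r))^2}{2}=\frac{\omega-1+\tau(r)^2}{2\delta}. \tag{2.3}$$
Let $r_*:=\infty$ if $\omega\ge1$, and $r_*:=\omega/(2\sqrt{1-\omega})$ if $\omega<1$.

**Lemma 2.5**

*(a) The function $h$ is continuous, strictly decreasing, and positive exactly on $[0,r_*)$.*

*(b) There is a unique sequence $0=r_0<r_1<r_2<\cdots<r_*$ such that*
$$r_k^2-h(r_k)^2=r_{k-1}^2\qquad(k\ge1). \tag{2.4}$$
*Moreover, $r_1=h(r_1)=(1-\beta)/2$ and $r_k\to r_*$.*

*(c) If $\omega>1$, then $r_N\sim\frac{\omega-1}{2\delta}\sqrt N$. If $\omega=1$, then $r^2h(r)\to\frac1{8\delta}$ as $r\to\infty$, and $r_N\sim\frac12(3N/\delta^2)^{1/6}$.*

*Proof* (a) The function $\tau$ is continuous and decreases strictly to $0$, and $h(0)=\omega/(2+2\delta)>0$. By (2.3), $h$ vanishes exactly where $\tau^2=1-\omega$. This requires $\omega<1$, and then (2.2) gives $r=r_*$.

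(b) On $[0,r_*)$, the function $r^2-h(r)^2$ increases continuously and strictly from a negative value to the limit $r_*^2$. So (2.4) defines a unique increasing sequence. A limit smaller than $r_*$ would be a zero of $h$, which is impossible. For $r=(1-\beta)/2$, we have $\tau(r)=\beta$ and $h(r)=r$, so this number is $r_1$.

(c) If $\omega>1$, then $r_k^2-r_{k-1}^2\to(\omega-1)^2/(2\delta)^2$. If $\omega=1$, then $\alpha\beta=\delta$, so $r\tau(r)\to1/2$ and $r^2h(r)\to1/(8\delta)$. In this case $r_{k-1}/r_k\to1$, and
$$r_k^6-r_{k-1}^6=h(r_k)^2\left(r_k^4+r_k^2r_{k-1}^2+r_{k-1}^4\right)\to\frac{3}{64\delta^2}.$$
Summation gives both assertions. □

The next lemma describes the possible values of the product at one point. In it, $u,y,v$ stand for $x-z$, $Vx-z$, $Ux-z$.

**Lemma 2.6** *Let $u,g\in H$, $g\neq0$ and $v=u-g$. Consider the inequalities*
$$\|y\|^2\le\|u\|^2-\alpha\|u-y\|^2,\qquad\|v\|^2\le\|y\|^2+\beta\|y-v\|^2. \tag{2.5}$$

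*(a) If some $y\in H$ satisfies (2.5), then*
$$\langle g,u\rangle\ge\|g\|^2\,h\big(\|u\|/\|g\|\big). \tag{2.6}$$

*(b) If (2.6) holds strictly, then some $y\in H$ satisfies both inequalities (2.5) strictly.*

*Proof* By homogeneity, let $\|g\|=1$. Put $r=\|u\|$ and $s=\|v\|$. Since $2\langle g,u\rangle=1+r^2-s^2$, inequality (2.6) is equivalent to $s-r\le\tau(r)$, and likewise for the strict versions.

If $s<r$, then (2.6) holds, and $y=(1-t)u$ satisfies (2.5) strictly for small $t>0$.

Let $s\ge r$. Completing squares turns (2.5) into
$$\Big\|y-\frac{\alpha u}{1+\alpha}\Big\|\le\frac r{1+\alpha},\qquad\Big\|y-\frac{\beta v}{1+\beta}\Big\|\ge\frac s{1+\beta}.$$
Put
$$m=\Big\|\frac{\alpha u}{1+\alpha}-\frac{\beta v}{1+\beta}\Big\|,\qquad l=\frac s{1+\beta}-\frac r{1+\alpha}\ge0.$$
The largest distance from $\beta v/(1+\beta)$ to a point of the first ball is $m+r/(1+\alpha)$. Thus, (2.5) is solvable only if $m\ge l$, and it is strictly solvable if $m>l$ and $r>0$. On the other hand,
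$$\begin{aligned}(1+\alpha)(1+\beta)(m^2-l^2)&=(\alpha\beta+\delta-1)r^2+(\alpha\beta-\delta-1)s^2-2\alpha\beta\langle u,v\rangle+2rs\\&=\alpha\beta-(1+\delta)(s-r)^2-2\delta r(s-r).\end{aligned}$$
By (2.2), $m-l$ has the sign of $\tau(r)-(s-r)$. Finally, (2.6) forces $r>0$, because $h(0)>0$. Both assertions follow. □

For an admissible pair, part (a) can be rewritten as
$$\|Ux-z\|^2+\frac{(\|Ux-z\|-\|x-z\|)_+^2}{\alpha-\beta}\le\|x-z\|^2+\frac{\alpha\beta}{\alpha-\beta}\|x-Ux\|^2.$$
This adds one term to (1.2), and that term determines the rate at $\omega=1$. The underlying geometry is known: the product of two complex discs is bounded by a Cartesian oval [8], and Huang, Ryu and Yin [10] used this fact for two averaged operators.

We now pass from values at single points to operators on the whole space.

**Lemma 2.7** *Let $k>0$, $\theta\in(0,1)$, $z\in H$, and let $F:H\to H$ be $\ell$-Lipschitz. There is a $(1+\ell+3/k)$-Lipschitz operator $T$ with $Fix(T)=\{z\}$ which satisfies (2.1) and $\|x-Tx\|\ge\frac{1-\theta}k\|x-z\|$ on $H$, and such that*
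$$Tx=x-Fx\quad\text{whenever}\quad\|kFx-(x-z)\|\le\theta\|x-z\|.$$

*Proof* Let $\Pi_t$ be the projection onto the closed ball with center $0$ and radius $t\ge0$. Define $T$ by
$$k(x-Tx)=(x-z)+\Pi_{\theta\|x-z\|}\big(kFx-(x-z)\big).$$
The Lipschitz bound follows from $\|\Pi_tw-\Pi_{t'}w'\|\le\|w-w'\|+|t-t'|$. The remaining assertions hold because the last term has norm at most $\theta\|x-z\|$ and $\Pi_t$ fixes its ball. □

**Lemma 2.8** *Let $H$ be infinite-dimensional and separable, $z\in H$, and $\nu$ a finite Borel measure on $H$. Let $G\subset H$ be a Borel set and $g:G\to H\setminus\{0\}$ a Borel map with finitely many values, such that*
$$\langle g(x),x-z\rangle>\|g(x)\|^2\,h\big(\|x-z\|/\|g(x)\|\big)\qquad\forall x\in G. \tag{2.7}$$
*Then, for every $p>0$, there are a regular pair $(S,V)$ with solution $z$ and a compact set $K\subset G$ such that $\nu(G\setminus K)<p$ and $SVx=x-g(x)$ on $K$.*

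*Proof* By Lemma 2.6(b) and (2.1), for each $x\in G$ the set of vectors $a$ satisfying
$$\begin{aligned}\|(1+\alpha)a-(x-z)\|&<\|x-z\|,\\ \|(1-\beta)(g(x)-a)-(x-a-z)\|&<\|x-a-z\|\end{aligned} \tag{2.8}$$
is nonempty and open. It therefore meets a fixed countable dense subset of $H$. Hence $G$ is a countable disjoint union of Borel sets, on each of which $g$ is constant and (2.8) holds with a single vector $a$.

Finite Borel measures on $H$ are inner regular. So there are disjoint compact sets $K_1,\dots,K_m\subset G$, whose union $K$ satisfies $\nu(G\setminus K)<p$, and vectors $g_i,a_i$ such that on $K_i$ we have $g=g_i$ and (2.8) with $a=a_i$.

By compactness, (2.8) persists on $K_i$ under small changes of $a_i$. Compact subsets of $H$ have empty interior, so we can change $a_2,\dots,a_m$ successively to achieve
$$a_i\notin\bigcup_{j<i}(K_i-K_j+a_j).$$
The sets $K_i-a_i$ are now pairwise disjoint. By compactness again, all these instances of (2.8) remain true when their right-hand sides are multiplied by some common $\theta\in(0,1)$.

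For small $d>0$, the Lipschitz map $F_1x=\sum_i(1-\operatorname{dist}(x,K_i)/d)_+\,a_i$ equals $a_i$ on $K_i$. In the same way, there is a Lipschitz map $F_2$ equal to $g_i-a_i$ on $K_i-a_i$. Apply Lemma 2.7 to $F_1$ with $k=1+\alpha$ to get $V$, and to $F_2$ with $k=1-\beta$ to get $S$. The pair $(S,V)$ is regular, and for $x\in K_i$ we have $Vx=x-a_i$ and $SVx=x-g_i$. □

## 3. Main results

A *method* generates points
$$x_n=\Phi_n(\xi,Ux_0,\dots,Ux_{n-1}),\qquad n\ge0,$$
where $\xi$ is a random seed and the maps $\Phi_n$ are jointly measurable. A deterministic method has no seed, and its maps are arbitrary. The maps may depend on $N$ and on all parameters of the class of pairs considered, but not on the pair itself. The points need not lie in the span of earlier answers.

The error after $N$ evaluations is $\min_{n<N}\|x_n-Ux_n\|$. A method which returns a further, unevaluated point is covered by replacing $N$ with $N+1$.

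**Theorem 3.1** *Let $R>0$, $N\ge1$ and $E_N:=R/r_N$, where $r_N$ is defined by (2.4). Put $h_n:=h(r_{N-n})$ for $0\le n<N$.*

*(a) Let $(S,V)$ be an admissible pair with a solution of norm at most $R$. Define*
$$x_0=0,\qquad x_{n+1}=x_n-E_Nh_n\frac{x_n-Ux_n}{\|x_n-Ux_n\|}, \tag{3.1}$$
*with $x_{n+1}=x_n$ if $Ux_n=x_n$. Then $\min_{n<N}\|x_n-Ux_n\|\le E_N$.*

*(b) Let $H$ be infinite-dimensional and separable. For every method, every $\varepsilon\in(0,E_N)$ and every $p\in(0,1)$, there is a regular pair with a solution of norm $R$ such that, with probability at least $1-p$,*
$$\|x_n-Ux_n\|=\varepsilon\qquad\text{for all }n<N.$$

*Proof* Write $E=E_N$. By Lemma 2.5, all $h_n$ are positive and
$$\sum_{n=j}^{N-1}h_n^2=r_{N-j}^2\qquad(0\le j<N). \tag{3.2}$$

(a) Let $z$ be a solution with $\|z\|\le R$, put $g_n=x_n-Ux_n$, and suppose that $\|g_n\|>E$ for all $n<N$. We show by induction that $\|x_n-z\|\le Er_{N-n}$. This is true for $n=0$. If it is true for some $n<N$, then $\|x_n-z\|/\|g_n\|\le r_{N-n}$, and Lemma 2.6(a) gives
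$$\Big\langle\frac{g_n}{\|g_n\|},x_n-z\Big\rangle\ge\|g_n\|h_n>Eh_n.$$
Therefore
$$\|x_{n+1}-z\|^2<\|x_n-z\|^2-E^2h_n^2\le E^2r_{N-n-1}^2.$$
For $n=N-1$, the right-hand side is zero, which is a contradiction.

(b) Choose $\eta>0$ so small that
$$Eh_j-\eta>\varepsilon h_j,\qquad Er_{N-j}-\eta\sqrt N\ge\varepsilon r_{N-j}\qquad(0\le j<N). \tag{3.3}$$

**Step 1** We run the method with artificial answers, and construct nonrandom orthonormal vectors $e_0,\dots,e_{N-1}$ along the way. Once $e_0,\dots,e_{m-1}$ are chosen, let $j_m(x)$ be the least $j\in\{0,\dots,m\}$ such that
$$|\langle x,e_i\rangle|\le\eta\qquad\text{for all }j\le i<m.$$
Suppose that $e_i$ and the random vectors $X_i,Y_i$ are defined for $i<n$. Put $X_n=\Phi_n(\xi,Y_0,\dots,Y_{n-1})$. An orthonormal sequence in $\{e_0,\dots,e_{n-1}\}^\perp$ converges weakly to zero, so its inner products with $X_0,\dots,X_n$ tend to zero in probability. We can therefore choose a member $e_n$ of this sequence with
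$$\mathbb P\Big(\max_{i\le n}|\langle X_i,e_n\rangle|>\eta\Big)\le\frac p{2N}.$$
Put $Y_n=X_n+\varepsilon e_{j_n(X_n)}$.

Let $\Omega_0$ be the event that $|\langle X_i,e_n\rangle|\le\eta$ for all $i\le n<N$. Then $\mathbb P(\Omega_0)\ge1-p/2$, and
$$j_N(X_n)=j_n(X_n)\le n\quad\text{on }\Omega_0\qquad(n<N). \tag{3.4}$$

**Step 2** We choose a solution which is compatible with these answers. Put
$$z=E\sum_{n<N}h_ne_n,\qquad G=\{x:j_N(x)<N\},\qquad g(x)=-\varepsilon e_{j_N(x)}\quad(x\in G).$$
By (3.2), $\|z\|=R$. Let $x\in G$ and $j=j_N(x)$. Projecting onto the span of $e_j,\dots,e_{N-1}$ and using (3.2) and (3.3), we get
$$\|x-z\|\ge Er_{N-j}-\eta\sqrt N\ge\varepsilon r_{N-j}.$$
Since $h$ is decreasing, it follows that
$$\langle g(x),x-z\rangle\ge\varepsilon(Eh_j-\eta)>\varepsilon^2h(r_{N-j})\ge\varepsilon^2h\big(\|x-z\|/\varepsilon\big).$$
Thus (2.7) holds.

**Step 3** Let $\nu$ be the sum of the distributions of $X_0,\dots,X_{N-1}$. Lemma 2.8 gives a regular pair with solution $z$ and a compact set $K\subset G$ such that $\nu(G\setminus K)<p/2$ and $Ux=x-g(x)$ on $K$.

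By (3.4), on $\Omega_0$ we have $X_n\in G$ and $Y_n=X_n-g(X_n)$ for all $n<N$. Hence, with probability at least $1-p$, the event $\Omega_0$ occurs and all $X_n$ lie in $K$. Then $Y_n=UX_n$ for all $n<N$. By induction, the run of the method on $U$ with the same seed satisfies $x_n=X_n$, and so $\|x_n-Ux_n\|=\varepsilon$. □

Answering along new orthogonal directions is the resisting-oracle idea of Nemirovski and Yudin [13], and an index like $j_N$ is a standard device for randomized methods; see [4]. The additional ingredients here are the exact weights $h_n$ and the factorization of the answers through a regular pair.

**Corollary 3.2** *Let $H$ be infinite-dimensional and separable, and consider pairs with a solution of norm at most $R$. Then $E_N=R/r_N$ is the optimal worst-case error of deterministic methods over admissible pairs, and also the optimal worst-case expected error of randomized methods over regular pairs. It satisfies (1.4). In particular, $E_N\to0$ if and only if $(1+\alpha)(1-\beta)\ge1$.*

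*Proof* Use Theorem 3.1(a), let $\varepsilon\to E_N$ and $p\to0$ in Theorem 3.1(b), and apply Lemma 2.5. □

The Lipschitz constants in Theorem 3.1(b) are not uniform. At $\omega=1$, this is unavoidable. There $\langle x-Ux,x-z\rangle\ge0$, so the standard estimate for the extragradient method [11] gives an error $O(N^{-1/2})$ under any fixed Lipschitz bound. For $\omega<1$, in contrast, every level below the limit in (1.4) is already out of reach on a class with fixed constants.

**Theorem 3.3** *Let $H$ be infinite-dimensional and separable, $\omega<1$ and $0<\varepsilon<2R\sqrt{1-\omega}/\omega$. There are $M,c>0$, depending only on $\alpha$, $\beta$ and $\varepsilon/R$, with the following property. For every method, every $N$ and every $p\in(0,1)$, there is an $(M,c)$-regular pair with a solution of norm $R$ such that*
$$\mathbb P\Big(\min_{n<N}\|x_n-Ux_n\|\ge\varepsilon\Big)\ge1-p.$$

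*Proof* By scaling, let $R=1$. Fix $\varepsilon'\in(\varepsilon,1/r_*)$, so that $h(1/\varepsilon')<0$. Lemma 2.6(b), applied in $\mathbb R^2$ to $u=(0,-1)$ and $g=(\varepsilon',0)$, gives a strict solution $y=(m,t-1)$ of (2.5). Replacing $m$ by $|m|$ preserves $\|y\|$ and $\|u-y\|$ and does not decrease $\|y-v\|$. Since the inequalities are strict, we may assume $m>0$.

Put $d=\varepsilon'-\beta m/(1-\beta)$. Writing the two inequalities in the form (2.1), we find $\theta\in(0,1)$ with
$$\begin{aligned}(1+\alpha)^2m^2+(1-(1+\alpha)t)^2&<\theta^2,\\(1-\beta)^2d^2+(1-\beta t)^2&<\theta^2\big(m^2+(1-t)^2\big).\end{aligned} \tag{3.5}$$

First, we construct an operator whose residual is at least $\varepsilon$ everywhere. Let $0<\eta<\min\{m/2,(1-\beta)(\varepsilon'-\varepsilon)\}$, to be fixed below, and take $Q$ from Lemma 2.4. Define
$$Wx=\frac{\alpha}{1+\alpha}x+mQx,\qquad\widetilde Ux=-\frac\beta{1-\beta}Wx-d\,Q(Wx).$$
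If $\|x\|\ge\eta$, then $Wx$ is a positive multiple of $x$ and $\|Wx\|\ge m$. Otherwise, $\|Wx\|\ge m-\eta>\eta$. In both cases
$$\widetilde Ux=-\Big(\varepsilon'+\frac{\beta}{1-\beta}\big(\|Wx\|-m\big)\Big)\frac{Wx}{\|Wx\|}.$$
So $\|x-\widetilde Ux\|$ is at least $\varepsilon'$ in the first case and at least $\varepsilon'-\eta/(1-\beta)$ in the second. Thus
$$\|x-\widetilde Ux\|\ge\varepsilon\qquad\forall x\in H. \tag{3.6}$$

Next, for a unit vector $z$, put
$$F_1x=x-Wx-tz,\qquad F_2y=\frac{y-tz}{1-\beta}+d\,Q(y-tz)+tz.$$
Apply Lemma 2.7 to $F_1$ with $k=1+\alpha$ and to $F_2$ with $k=1-\beta$, and call the resulting operators $V_z$ and $S_z$. They form an $(M,c)$-regular pair with solution $z$, where $M,c$ do not depend on $z$. We claim that, if $\eta$ is small enough,
$$S_zV_z=\widetilde U\quad\text{on}\quad G_z:=\{x:|\langle x,z\rangle|\le\eta,\ |\langle Qx,z\rangle|\le\eta\}. \tag{3.7}$$
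Let $x\in G_z$ and $y=Wx+tz$. Then
$$\begin{aligned}(1+\alpha)F_1x-(x-z)&=-(1+\alpha)m\,Qx+(1-(1+\alpha)t)z,\\(1-\beta)F_2y-(y-z)&=(1-\beta)d\,Q(Wx)+(1-\beta t)z.\end{aligned}$$
We have $|\langle Wx,z\rangle|\le(1+m)\eta$ and $|\langle Q(Wx),z\rangle|\le2(1+m)\eta/m$. Hence the squared norms of these two vectors differ from the left-hand sides of (3.5) by $O(\eta)$, while
$$\|x-z\|^2\ge1-2\eta,\qquad\|y-z\|^2\ge m^2+(1-t)^2-O(\eta).$$
The implied constants do not depend on $x$, $z$ or $Q$. By (3.5), we can fix $\eta$ so small that the two vectors always have norms at most $\theta\|x-z\|$ and $\theta\|y-z\|$, respectively. Lemma 2.7 then gives $V_zx=y$ and $S_zy=y-F_2y=\widetilde Ux$. This proves (3.7).

Finally, let $X_0,\dots,X_{N-1}$ be the run of the method on $\widetilde U$. As $z$ runs through an orthonormal sequence, the probability that all $X_n$ belong to $G_z$ tends to one. Choose $z$ for which it is at least $1-p$. On this event, the runs on $\widetilde U$ and on $S_zV_z$ coincide by (3.7), and (3.6) completes the proof. □

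At $\omega=1$, no fixed $\lambda$ makes (1.3) convergent for all admissible pairs (Example 5.1). The next theorem shows that a vanishing relaxation does. The use of two vanishing sequences is familiar from Bruck's iteration for monotone operators [3]. Here $I-U$ need not be monotone or continuous.

**Theorem 3.4** *Let $\omega=1$, and let $(S,V)$ be an admissible pair on a real Hilbert space $H$ such that $I-U$ is demiclosed at zero. Let $f:H\to H$ be a contraction with constant $\rho\in(0,1)$. Define*
$$x_0\in H,\qquad x_{n+1}=\sigma_nf(x_n)+(1-\sigma_n)U_{\lambda_n}x_n, \tag{3.8}$$
*where $\sigma_n,\lambda_n\in(0,1)$ satisfy*

*(a) $\sum_{n}\sigma_n=\infty$;*

*(b) $\sigma_n/\lambda_n\to0$;*

*(c) $\lambda_n^3/\sigma_n\to0$.*

*Then $x_n\to q$, where $q=P_{Fix(U)}f(q)$.*

*Proof* The point $q$ exists and is unique by the contraction principle. Conditions (b) and (c) imply $\lambda_n\to0$ and $\sigma_n\to0$.

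Let $x\ne q$ and $g=x-Ux$. If $g\neq0$, then (2.6) and the Cauchy–Schwarz inequality give $r\ge h(r)$ for $r=\|x-q\|/\|g\|$, that is, $r\ge r_1$. By Lemma 2.5, $c_0:=\inf_{r\ge r_1}r^2h(r)$ is positive. Hence, also when $g=0$,
$$\|g\|\le\frac{\|x-q\|}{r_1},\qquad\langle g,x-q\rangle\ge c_0\frac{\|g\|^4}{\|x-q\|^2}. \tag{3.9}$$
For $\lambda>0$, the arithmetic-geometric mean inequality gives
$$\lambda^2\|g\|^2\le c_0\lambda\frac{\|g\|^4}{\|x-q\|^2}+\frac{\lambda^3}{4c_0}\|x-q\|^2.$$
Expanding $\|x-q-\lambda g\|^2$, we obtain
$$\|U_\lambda x-q\|^2\le\Big(1+\frac{\lambda^3}{4c_0}\Big)\|x-q\|^2-c_0\lambda\frac{\|g\|^4}{\|x-q\|^2}. \tag{3.10}$$

Put $d_n=\|x_n-q\|$, $g_n=x_n-Ux_n$ and $w_n=U_{\lambda_n}x_n-q$. Note that $g_n=w_n=0$ if $x_n=q$. By (3.10) and (c), for large $n$,
$$\begin{aligned}d_{n+1}&\le\sigma_n\big(\rho d_n+\|f(q)-q\|\big)+(1-\sigma_n)\Big(1+\frac{\lambda_n^3}{8c_0}\Big)d_n\\&\le\Big(1-\frac{1-\rho}2\sigma_n\Big)d_n+\sigma_n\|f(q)-q\|.\end{aligned}$$
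So $d_n\le B$ for some $B>0$ and all $n$. By (3.9), $\{g_n\}$ is bounded, and thus $w_n-(x_n-q)\to0$.

Since $x_{n+1}-q=w_n+\sigma_n(f(x_n)-q-w_n)$, we get
$$d_{n+1}^2=\|w_n\|^2+2\sigma_n\langle x_n-q,f(x_n)-x_n\rangle+o(\sigma_n).$$
The inner product is at most $-(1-\rho)d_n^2+\langle x_n-q,f(q)-q\rangle$. Using (3.10) and (c) again, we arrive at
$$d_{n+1}^2\le\big(1-2(1-\rho)\sigma_n\big)d_n^2+\sigma_nb_n,$$
where
$$b_n=2\langle x_n-q,f(q)-q\rangle-\frac{c_0\lambda_n}{B^2\sigma_n}\|g_n\|^4+o(1).$$

Suppose that $b_n\ge b>0$ along a subsequence. By (b), $g_n\to0$ along it. A further subsequence of $\{x_n\}$ converges weakly to some $x^*$, and $x^*\in Fix(U)$ by demiclosedness. Then $b\le2\langle x^*-q,f(q)-q\rangle\le0$, a contradiction. Hence $\limsup b_n\le0$, and Lemma 2.3, applied for large $n$, gives $d_n\to0$. □

For instance, one may take $\lambda_n=(n+2)^{-1/2}$ and $\sigma_n=(n+2)^{-1}$. In this way, Theorem 3.4 extends [15, Theorem 3.7] from $\omega>1$ to $\omega=1$.

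## 4. The split common fixed-point problem

Let $S$ be $\beta$-demicontractive and $T$ be $\mu$-demicontractive, where $0<\beta<1$ and $0\le\mu<1$, and let $\Gamma\ne\emptyset$. By [15, Lemma 2.9], for $0<\gamma<(1-\mu)/L$ the operator $V$ in (1.1) satisfies $Fix(V)=A^{-1}(Fix(T))$ and is $\alpha$-strongly quasi-nonexpansive with $1+\alpha=(1-\mu)/(\gamma L)$. Put
$$\gamma_*:=\frac{(1-\beta)(1-\mu)}L,\qquad\bar\gamma:=\frac{1-\mu}{(1+\beta)L}.$$
Then $\gamma_*<\bar\gamma$, the condition $\beta<\alpha$ means $\gamma<\bar\gamma$, and $\omega=\gamma_*/\gamma$.

**Corollary 4.1** *Let $H_1=H_2=\ell^2$ and $0<\gamma<\bar\gamma$. Consider all SCFPs with the parameters $\beta,\mu,L$ and a solution of norm at most $R$. The optimal worst-case error of methods which evaluate only $U=S(I+\gamma A^*(T-I)A)$ is $E_N=R/r_N$. Moreover:*

*(a) if $\gamma<\gamma_*$, then $E_N\sim\dfrac{2(1-\mu-(1+\beta)\gamma L)R}{(\gamma_*-\gamma)L\sqrt N}$;*

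*(b) if $\gamma=\gamma_*$, then $E_N\sim2R\left(\dfrac{\beta^4}{3(1-\beta)^2N}\right)^{1/6}$;*

*(c) if $\gamma>\gamma_*$, then $E_N$ decreases to $\dfrac{2R\sqrt{\gamma(\gamma-\gamma_*)}}{\gamma_*}$.*

*The lower bounds already hold for $A=\sqrt L\,I$ and Lipschitz operators $S,T$ such that $I-S$, $I-T$ and $I-U$ are demiclosed at zero.*

*Proof* The upper bound is Theorem 3.1(a). For the lower bound, let $(S,V)$ be a regular pair with solution $z$. Put $A=\sqrt L\,I$ and define $T$ by
$$(I-T)Ax=\frac1{\gamma L}A(x-Vx).$$
Then $I+\gamma A^*(T-I)A=V$. The operator $T$ is Lipschitz, $Fix(T)=\{Az\}$, and $I-T$ is demiclosed at zero. Furthermore,
$$(1-\mu)(I-T)Ax-(Ax-Az)=A\big((1+\alpha)(x-Vx)-(x-z)\big),$$
so $T$ is $\mu$-demicontractive by (2.1). Thus every regular pair comes from an SCFP, and Theorem 3.1(b) applies. Substitution in (1.4) gives (a)–(c). □

**Corollary 4.2** *Let $\gamma=\gamma_*$ and let $I-U$ be demiclosed at zero. If $f$, $\sigma_n$ and $\lambda_n$ are as in Theorem 3.4, then the sequence (3.8) converges strongly to $q=P_\Gamma f(q)$.*

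*Proof* Here $\omega=1$ and $Fix(U)=\Gamma$. □

**Remark 4.3** The restriction to values of $U$ is essential. If $Vx$ is also available, one can use Moudafi's iteration $x_{n+1}=S_\lambda Vx_n$ with $0<\lambda<1-\beta$. It satisfies
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\alpha\|x_n-Vx_n\|^2-\lambda(1-\beta-\lambda)\|Vx_n-Ux_n\|^2,$$
so its error is $O(N^{-1/2})$ for every $\gamma<(1-\mu)/L$. By Corollary 4.1, no method based on the unrelaxed product alone can match this when $\gamma_*\le\gamma<\bar\gamma$.

## 5. Examples

In this section, we show that the conditions on the parameters in Theorem 3.4 are needed even for linear operators. Rotations were used in a similar way in [9].

Regard $\mathbb C$ as a real Hilbert space, and let $g\in\mathbb C\setminus\{0\}$ satisfy
$$\operatorname{Re}g>|g|^2h(1/|g|). \tag{5.1}$$
Lemma 2.6(b) with $u=1$ gives a strict solution $y$ of (2.5), and necessarily $y\ne0$. Let $V$ and $S$ be the multiplications by $y$ and by $(1-g)/y$. Each has $0$ as its only fixed point, they form an admissible pair, and $U$ is the multiplication by $1-g$. By (2.1), their norms are bounded independently of $g$. For bounded linear $U$, the operator $I-U$ is weakly continuous and hence demiclosed at zero.

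**Example 5.1** *A fixed relaxation fails for $\omega\le1$.* Given $\lambda\in(0,1)$, choose $r>1$ with $h(r)<\lambda/4$. Take $|g|=1/r$ and $\operatorname{Re}g=\lambda/(4r^2)$. Then (5.1) holds and
$$|1-\lambda g|^2=1+\frac{\lambda^2}{2r^2}>1.$$
For $f=0$, $x_0\ne0$ and $\sigma_n\in(0,1)$ with $\sigma_n\to0$, the sequence (1.3) is unbounded.

**Example 5.2** *The exponent $3$ in condition (c) is optimal.* Let $\omega=1$. By Lemma 2.5, there is $C\ge1$ with $h(r)<C/(2r^2)$ for $r\ge1$. For integers $k\ge C$, choose $g_k$ with $|g_k|=1/k$ and $\operatorname{Re}g_k=C/(2k^4)$. These numbers satisfy (5.1). The direct sum of the corresponding pairs is an admissible pair of bounded linear operators on $\ell^2(\mathbb C)$.

Take $f=0$ and $\lambda_n=(n+2)^{-b}$ with $0<b<1/3$. Let $\sigma_n\in(0,1)$ satisfy $\sigma_n\le\kappa\lambda_n^3$ for large $n$, where $0<\kappa<(1-3b)/(16C)$. For large $m$, choose $k\ge C$ with $2C/\lambda_m\le k^2\le4C/\lambda_m$. For every $n<m$,
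$$|1-\lambda_ng_k|^2=1+\frac{\lambda_n^2}{k^2}-\frac{C\lambda_n}{k^4}\ge1+\frac{\lambda_n^2}{2k^2}\ge1+\frac{\lambda_m^3}{8C}.$$
Therefore, the linear map $B_m:x_0\mapsto x_m$ defined by (3.8) satisfies
$$\begin{aligned}\log\|B_m\|&\ge\frac m2\log\Big(1+\frac{\lambda_m^3}{8C}\Big)+\sum_{n<m}\log(1-\sigma_n)\\&\ge\Big(\frac1{16C}-\frac\kappa{1-3b}+o(1)\Big)m^{1-3b}\to\infty.\end{aligned}$$
By the uniform boundedness principle, $\{x_n\}$ is unbounded for some $x_0$. The choice $\sigma_n=\kappa\lambda_n^3$ satisfies (a) and (b). So (c) cannot be replaced by the boundedness of $\lambda_n^3/\sigma_n$.

**Example 5.3** *Condition (b) cannot be replaced by the boundedness of $\sigma_n/\lambda_n$.* On $H=\mathbb R$, take $Vx=\alpha x/(1+\alpha)$, $S=0$, $f\equiv1$, $x_0=1$ and $\sigma_n=\lambda_n=1/(n+2)$. Conditions (a) and (c) hold, and (3.8) becomes
$$x_{n+1}=\sigma_n+(1-\sigma_n)^2x_n.$$
By induction, $x_n\ge1/2$ for all $n$, whereas the only solution is $0$.
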